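# A Tangent-Line Proof of the Descent Theorem for Composite Functional Gradient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Johnson and Zhang (2018), which bounds the change in an extended KL divergence over one generator update with an inexact discriminator. The proof rests on one observation: the ideal discriminator is a concave function of the real density. Its tangent line yields a pointwise inequality, and the theorem follows by integration. The argument covers the full range of divergences and step sizes, uses two of the three original conditions on the real density, and needs only calculus.

## 1 Introduction

Let $p_*$ be the density of real data on $\mathbb R^r$, and let $X$, with density $p$, be the output of a generator. Generative adversarial methods (Goodfellow et al., 2014) improve the generator using a discriminator $D$ trained to tell the two distributions apart. In the *composite functional gradient* method of Johnson and Zhang (2018), each improvement has the form
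$$X'=X+\eta g(X), \tag{1}$$
where $g$ is a vector field and $\eta$ is a step size. Their main result, Theorem A.1, bounds the divergence after (1) by the divergence before it, a first-order term computed from $D$, and an error $O(\eta^2+\eta\epsilon)$. Here $\epsilon$ measures the inaccuracy of $D$. Their Theorem 2.1 is the case of the ordinary KL divergence.

Updates of this form have been studied widely. Derivative formulas in terms of exact densities appear in Liu and Wang (2016), Gao et al. (2019), Shen et al. (2020), and Wan et al. (2025). These formulas do not bound the error of a finite step. Liu (2017, Theorem 3.3) and Korba et al. (2020, Proposition 5) do treat finite steps, but for the KL divergence in the opposite direction, with a Lipschitz score $\nabla\ln p_*$ and no discriminator. Johnson and Zhang (2021) extend their theory to further divergences. We know of no proof of the finite-step bound outside their two papers.

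This paper proves the full 2018 theorem from one scalar inequality. The original proof splits a log-ratio into three terms and estimates each integral separately. We keep the log-ratio whole, because it is then concave. Appendix A contains the entire proof.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla g$ for the Jacobian matrix of $g$, and $\nabla\cdot g$ for its trace. Integrals are over $\mathbb R^r$ with respect to Lebesgue measure. Relations between functions of $x$ hold almost everywhere.

## 2 Theory

We first give the assumptions and the theorem, and then compare the two proofs.

### 2.1 Assumptions and definitions

Fix $\beta\in(1/2,1]$ and put $\alpha=1-\beta$. The extended KL divergence is
$$L_\beta(p)=\int \ell(p_*,p),\qquad \ell(s,t)=(\beta s+\alpha t)\ln\frac{\beta s+\alpha t}{\alpha s+\beta t}.$$
In particular, $L_1(p)=\mathrm{KL}(p_*\|p)$.

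**A strong discriminator.** The ideal discriminator is
$$\mathcal D=\ln\frac{\beta p_*+\alpha p}{\alpha p_*+\beta p}.$$
Assume that $|\mathcal D|\le B$ for a constant $B$, which is automatic when $\beta<1$. Assume also that the learned discriminator $D$ satisfies
$$\int \max(p_*,\|\nabla p_*\|)\left(|D-\mathcal D|+|e^{D}-e^{\mathcal D}|\right)\le\epsilon. \tag{2}$$
The original statement uses $\nabla D$ without naming a regularity class. We take $D$ to be locally Lipschitz, which includes all $C^1$ functions and ReLU networks.

**Smooth and light-tailed $p_*$.** Assume that $p_*$ is $C^1$ and that, for some $c_0,h_0>0$ and all $h\in(0,h_0)$,
$$
\begin{aligned}
\int\sup_{\|v\|\le h}\left|p_*(x+v)-p_*(x)-v^\top\nabla p_*(x)\right|dx&\le c_0h^2,\\
\int\sup_{\|v\|\le h}\frac{|p_*(x+v)-p_*(x)|^2}{p_*(x)}\,dx&\le c_0h^2.
\end{aligned} \tag{3}
$$
The second condition entails $p_*>0$ almost everywhere (Appendix B). Johnson and Zhang also assume $\int\|\nabla p_*\|\le c_0$, which we do not use.

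### 2.2 Bounding one step of the transformation

**Theorem 2.1** (Johnson and Zhang, 2018, Theorem A.1). *Suppose that the assumptions of Section 2.1 hold. Let $g:\mathbb R^r\to\mathbb R^r$ be $C^1$ with $\|g\|\le a$ and $\|\nabla g\|\le b$, and let $0<\eta<\min(1/b,h_0/a)$. Then the density $p'$ of $X'$ in (1) satisfies*
$$L_\beta(p')\le L_\beta(p)-\eta\int p_*\,u\,g^\top\nabla D+c\eta^2+c\eta\epsilon,\qquad u=\beta-(1-\beta)e^{D}, \tag{4}$$
*where $c$ depends only on $r,a,b,c_0,B$.*

The proof is in Appendix A, and an explicit constant is in Appendix B. When $\beta=1$ we have $u=1$. If $g=\nabla D$ obeys the bounds on $g$, the first-order term is then $-\eta\int p_*\|\nabla D\|^2$, which motivates the method.

The assumptions do not state that the integral in (4) converges absolutely. We read it as the limit, as $R\to\infty$, of the integral with a cutoff $\chi_R(x)=\chi(x/R)$ inserted. Here $\chi:\mathbb R^r\to[0,1]$ is smooth, compactly supported, and equal to $1$ near the origin. The proof shows that this limit exists. It equals the Lebesgue integral whenever the latter is defined.

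### 2.3 Relation to the original proof

**What is retained.** Three ideas come from Johnson and Zhang (2018):

- Change variables so that the smooth density $p_*$ is perturbed, to $p_*+\delta$, while $p$ stays fixed. This device also appears in Liu and Wang (2016).
- Expand $\delta$ using the Jacobian determinant and (3).
- Replace $\mathcal D$ by $D$ before integrating by parts.

At $\beta=1$, our scalar inequality is the standard bound $\ln z\le z-1$, which they also use.

**What is removed.** The original proof treats the numerator and the denominator of the log-ratio separately. The denominator contributes $-\ln(\alpha s+\beta t)$. This is convex in $s$, so its tangent at $s=p_*$ lies on the wrong side for an upper bound. The bound used instead has the perturbed density in a denominator, and further estimates are needed to remove it.

The curvature of the numerator, however, always dominates that of the denominator. One tangent line therefore bounds the whole log-ratio, for perturbations of any size. This has three effects:

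- The decomposition $A_1+B_1+C_1$ and its three chains of integral estimates are replaced by the product of two linear factors in (6).
- The decomposition $A_0+B_0+C_0$ and the separate chi-square integral are replaced by pointwise comparison with one error function, whose integral is read off from (3).
- The discriminator is exchanged once and there is one integration by parts, rather than two of each. The weight $u$ arises as the derivative of a single function.

This comparison is with the 2018 proof. We could not consult the full text of the 2021 extension. As we recall it, its proof keeps perturbation lemmas of the same kind and applies Taylor's formula to a general integrand.

**Why the expansion of $\delta$ remains.** The theorem itself implies this expansion. Take $\beta=1$ and $p\propto p_*e^{-\phi}$, where $\phi$ is smooth and compactly supported with $|\phi|\le1$. We may use $B=2$ and $D=\mathcal D$. By (7) below and $\int\delta=0$,
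$$L_1(p')-L_1(p)=\int\phi\,\delta+\mathrm{KL}(p_*+\delta\,\|\,p_*)\ge\int\phi\,\delta .$$
Applying (4) with $\epsilon\to0$ and taking the supremum over $\phi$ gives $\int|\delta-\eta\nabla\cdot(p_*g)|\le c\eta^2$. Any proof of Theorem 2.1 thus establishes this estimate as well.

## 3 Conclusion

We derived the descent theorem for composite functional gradient learning from the concavity of the ideal discriminator in the real density. With this observation, the whole family $L_\beta$ is handled by the same one-line bound as the ordinary KL divergence.

# Appendix

## A Proof of the main theorem

Put $\psi(y)=\beta y+\beta-\alpha e^y$, so that $u=\psi'(D)$.

**Lemma A.1.** *Fix $t\ge0$, with $t>0$ if $\beta=1$, and let $d(s)=\ln\frac{\beta s+\alpha t}{\alpha s+\beta t}$. If $s>0$ and $s+\delta>0$, then*
$$\ell(s+\delta,t)\le\ell(s,t)+\psi(d(s))\,\delta+\frac{\delta^2}{s},\qquad |\psi(d(s))|\le|d(s)|+1. \tag{5}$$

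**Proof.** Let $A=\beta s+\alpha t$ and $C=\alpha s+\beta t$. Since $\beta C-\alpha A=(\beta^2-\alpha^2)t\ge0$, we have $0\le\alpha/C\le\beta/A\le1/s$. Hence, for every $s>0$,
$$d'=\frac\beta A-\frac\alpha C\in\Big[0,\frac1s\Big],\qquad d''=\Big(\frac\alpha C\Big)^2-\Big(\frac\beta A\Big)^2\le0.$$
So $d$ lies below its tangent at $s$. Multiplying by $A+\beta\delta>0$ gives
$$\ell(s+\delta,t)\le(A+\beta\delta)(d+d'\delta)=\ell(s,t)+(\beta d+Ad')\,\delta+\beta d'\delta^2, \tag{6}$$
with $d$ and $d'$ evaluated at $s$. Both claims follow, because $Ad'=\beta-\alpha e^{d}\in[0,1]$ and $\beta d'\le1/s$. ∎

### Proof of Theorem 2.1

The constants in $O(\cdot)$ below depend only on $r$ and $b$. In particular, they are uniform in $x$.

**Change of variables.** Let $f(x)=x+\eta g(x)$ and $J=\det(I+\eta\nabla g)$. The map $f$ is a bijection, since $x\mapsto y-\eta g(x)$ is a contraction for every $y$. Also $J>0$, since $I+\tau\nabla g$ is invertible for all $\tau\in[0,\eta]$. Thus $f$ is a diffeomorphism and $p=(p'\circ f)J$. As $\ell$ is homogeneous of degree one,
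$$L_\beta(p')=\int\ell(p_*\circ f,\;p'\circ f)\,J=\int\ell(p_*+\delta,\;p),\qquad \delta:=(p_*\circ f)J-p_*. \tag{7}$$

**A pointwise bound.** Let $\Delta=p_*\circ f-p_*$ and
$$E=|\Delta-\eta g^\top\nabla p_*|+\frac{\Delta^2}{p_*}+\eta^2p_*.$$
By (3) with $h=\eta a$, we have $\int E\le(2c_0a^2+1)\eta^2$.

The determinant $J$ is a polynomial in $\eta\in(0,1/b)$ with bounded coefficients, so $J=1+\eta\nabla\cdot g+O(\eta^2)$. Substitute this into $\delta=J\Delta+(J-1)p_*$. We get $\delta=O(|\Delta|+\eta p_*)$, and hence $\delta^2/p_*=O(E)$. Since $2\eta|\Delta|\le\Delta^2/p_*+\eta^2p_*$, we also get
$$\delta=\Delta+\eta p_*\nabla\cdot g+O(\eta|\Delta|+\eta^2p_*)=\eta\nabla\cdot(p_*g)+O(E). \tag{8}$$
Lemma A.1, with $s=p_*(x)$ and $t=p(x)$, now gives $|\psi(\mathcal D)|\le B+1$ and
$$\ell(p_*+\delta,p)\le\ell(p_*,p)+\eta\,\psi(\mathcal D)\,\nabla\cdot(p_*g)+(B+1)\,O(E). \tag{9}$$

**Integration.** The function $\nabla\cdot(p_*g)$ is integrable by (8), because $\delta$ is a difference of two probability densities. Moreover,
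$$|\nabla\cdot(p_*g)|\le(a+rb)\max(p_*,\|\nabla p_*\|),\qquad|\psi(D)-\psi(\mathcal D)|\le|D-\mathcal D|+|e^D-e^{\mathcal D}|.$$
Integrating (9) and using (2) to replace $\mathcal D$ by $D$, we obtain
$$L_\beta(p')\le L_\beta(p)+\eta\int\psi(D)\,\nabla\cdot(p_*g)+c\eta^2+(a+rb)\eta\epsilon. \tag{10}$$

It remains to integrate by parts. Both $\psi(D)\nabla\cdot(p_*g)$ and $\psi(D)p_*g$ are integrable, by (2) and the bound on $\psi(\mathcal D)$. The field $\chi_R\psi(D)p_*g$ is Lipschitz and compactly supported, so its divergence integrates to zero:
$$\int\chi_R\,\psi(D)\,\nabla\cdot(p_*g)+\int\chi_R\,p_*u\,g^\top\nabla D+\int\psi(D)\,p_*g^\top\nabla\chi_R=0.$$
As $R\to\infty$, the first term tends to the integral in (10). The third tends to zero, because $\sup\|\nabla\chi_R\|\to0$. The integral in (10) therefore equals $-\int p_*u\,g^\top\nabla D$, which proves (4). ∎

## B Details of the constant and the assumptions

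**An explicit constant.** Let $\kappa=\eta rb$ and $M=(1+\eta b)^r$. Write $J=\prod_i(1+\eta\lambda_i)$, where the eigenvalues $\lambda_i$ of $\nabla g$ have modulus at most $b$. Termwise comparison with the binomial expansion of $M$ gives
$$J\le M,\qquad|J-1|\le M-1\le M\kappa,\qquad|J-1-\eta\nabla\cdot g|\le M-1-\kappa\le\tfrac12M\kappa^2.$$
Replace the last term of $E$ by $\kappa^2p_*$. The two estimates on $\delta$ then read $\delta^2/p_*\le2M^2E$ and $|\delta-\eta\nabla\cdot(p_*g)|\le ME$. So the error terms in (4) may be taken to be
$$(B+3)\,M^2\,(2c_0a^2+r^2b^2)\,\eta^2+(a+rb)\,\eta\epsilon.$$
Here $M\le2^r$ for every admissible step size, and $M\le e$ when $\eta\le1/(rb)$.

**Positivity of $p_*$.** Suppose that zeros of $p_*$ are allowed in (3), with $0/0=0$ and $z/0=\infty$ for $z>0$. Fix $h\in(0,h_0)$. The second condition forces $p_*$ to vanish on the ball of radius $h$ around almost every one of its zeros. A zero set of positive measure would thus contain an open ball of radius $h$, then the concentric open ball of radius $2h$, and so on. This contradicts $\int p_*=1$. Hence $p_*>0$ almost everywhere. The same holds for $p_*+\delta=(p_*\circ f)J$, since $f$ is a diffeomorphism.

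**The bound on $\mathcal D$.** The main text of Johnson and Zhang (2018) writes $|\mathcal D(x)|<\infty$. Their appendix, from which the main-text theorem is deduced, requires $|\mathcal D|\le B$. We follow the appendix, because pointwise finiteness is not sufficient.

To see this, let $r=1$ and $\beta=1$, let $p_*$ be standard normal, and let $p\propto e^{-V}$ with $V(x)=e^{x^2/2}/(1+x^4)$. Take $g\equiv1$ and $D=\mathcal D$. Both $\int p_*V$ and $\int p_*|V'|$ are finite, so the right side of (4) is finite. For every $\eta>0$, however,
$$\int p_*(x)V(x-\eta)\,dx=\frac1{\sqrt{2\pi}}\int\frac{e^{-\eta x+\eta^2/2}}{1+(x-\eta)^4}\,dx=\infty,$$
and so $L_1(p')=\infty$.
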